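# Convex Hulls Govern the Generalization of Flat ReLU Networks: General Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with a large step size is stable only at flat minima. For two-layer ReLU networks, flatness implies generalization on some input distributions and implies nothing on others. It has been open which property of the distribution controls the sample complexity. We answer this for every distribution on the unit ball, in every dimension. Let $m$ be the number of samples whose convex hull contains most of the distribution. At least $m$ samples are always needed for all flat networks to generalize, and $\tilde O(m^4)$ always suffice, with no dependence on dimension or width. A general lower bound shows that the exponent 4 is optimal. If the trace of the Hessian is bounded instead of its top eigenvalue, the optimal exponent is 2. The worst-case bounds match up to logarithmic factors.

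## 1 Introduction

Flatness of the training loss is a long-standing explanation of why overparameterized networks generalize. Its standard test case is the two-layer ReLU network of arbitrary width, trained with the square loss:

$$f_\theta(x)=v_0+\sum_k v_k\,(\langle w_k,x\rangle-b_k)_+,\qquad L(\theta)=\frac1{2n}\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2 .$$

Let $\mathrm{Gap}_n(P)$ be the expected largest difference between test and training error among flat networks, when the inputs have law $P$. For the uniform law on the ball of $\mathbb R^d$, Liang, Qiao, Wang and Parhi [5] bounded the gap between $n^{-2/(d+1)}$ and $n^{-1/(2d+4)}$, up to logarithms and constants depending on $d$. On the sphere, flat networks can fit arbitrary labels [6].

Liang, Cloninger, Parhi and Wang [6] asked how to predict which data geometries generalize. They proposed that one geometric quantity, "data shatterability", is responsible, and offered halfspace depth as a proxy for it. Three questions remain.

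- Does one quantity give both upper and lower bounds for every distribution?
- Does the dimension matter once that quantity is known?
- What is the best guarantee in terms of that quantity?

We show that a suitable quantity is the probability of extrapolation,

$$\mu(m)=\Pr\big(X_{m+1}\notin \mathrm{conv}(X_1,\dots,X_m)\big),\qquad X_i\sim P\text{ independent}.$$

For networks whose Hessian has top eigenvalue at most $\Lambda$, and for all $P,d,m,n$,

$$\mu(n)\ \le\ \mathrm{Gap}_n(P)\ \le\ C\Big(\mu(m)+\Lambda m^2\sqrt{\log(em)/n}\Big),\tag{1}$$

where $C$ is an absolute constant. The power $m^2$ cannot be lowered. Among laws with $\mu(j)\le j^{-\beta}$, where $0<\beta<1$, the worst-case rate is $n^{-\beta/(4-\beta)}$ up to a logarithm.

The proof has parallels with the work of Zhao, Qiu and Liu [1] on dynamic regret. They constrain a comparator sequence by the weighted variation $\sum_t t^\beta\|y_{t+1}-y_t\|$. Their upper bound matches the step sizes to the weights. Their lower bound cuts the horizon into as many blocks as the budget allows, and gains the square root of the block length on each block.

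Flatness is also a weighted variation budget, in which rarely active neurons are cheap. For the upper bound, we match a test vector for the Hessian to these weights. For the lower bound, we build a distribution on which the neurons can choose a separate sign for each of many blocks at no extra cost.

## 2 Related work

We group earlier work by the notion of flatness it uses, and then turn to random convex hulls.

### 2.1 Top eigenvalue

Mulayoff, Michaeli and Soudry [2] showed that the top eigenvalue bounds a weighted variation of a univariate network. Nacson et al. [3] treated multivariate inputs. Their arguments use a constant test vector, and our Lemma 5 refines them. Qiao et al. [4] derived univariate generalization bounds in the interior of the data.

The results of [5] concern the ball. Those of [6] give rates for a family of isotropic laws and for mixtures of low-dimensional balls. We borrow from [5, 6] the step of discarding a shallow region of small probability. The general decomposition in [6] involves the dimension and the minimum of a distribution-dependent weight function, and its authors note that their upper bounds are not tight. Convolutional networks are studied in [7].

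### 2.2 Trace

Wu and Su [9] proved that a bounded trace implies generalization for networks without biases. With biases this fails when the training inputs are in convex position [10]. Flatness for multi-index targets is studied in [11]. We allow biases and assume nothing about the target.

### 2.3 Random convex hulls

Balestriero, Pesenti and LeCun [13] use the convex hull of the sample to define extrapolation. The hull number $\nu(x)$ below is taken from Hayakawa, Lyons and Oberhauser [12]. Let $\mathrm{depth}(x)$ be the infimum of the masses of closed halfspaces containing $x$. They proved that

$$\nu(x)\le (3d+1)/\mathrm{depth}(x)\quad\text{whenever }\mathrm{depth}(x)>0.\tag{2}$$

We use (2) only in Corollary 3.

## 3 Notations and Assumptions

### 3.1 Notations

- $Pg$ and $P_ng$ are the population mean and the training mean of $g$.
- $\phi_k(x)=(\langle w_k,x\rangle-b_k)_+$ and $\chi_k=\mathbf 1\{\phi_k>0\}$.
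- $\mathrm{clip}(s)$ is the point of $[-1,1]$ nearest to $s$.
- $\mu(0)=1$ and $V(m)=\sum_{j=0}^{m-1}\mu(j)$, so $1\le V(m)\le m$.
- The *hull number* $\nu(x)$ is the least $j$ with $\Pr(x\in\mathrm{conv}(X_1,\dots,X_j))\ge1/2$. It is $\infty$ if there is no such $j$.
- $\tau(m)=P(\nu>m)$. The definitions give $\tau(m)\le2\mu(m)$.
- $c,C$ and the constants hidden in $\lesssim,\gtrsim,\asymp$ are absolute unless stated otherwise. As usual, suprema are taken to be measurable.

### 3.2 Assumptions

Both assumptions hold throughout.

**Assumption 1.** The pairs $(x_i,y_i)$ are i.i.d., with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $|y_i|\le1$. The input law $P$ is otherwise arbitrary.

**Assumption 2.** The flatness levels satisfy $\Lambda,\Gamma\in[4,\infty]$, and at least one of them is finite.

## 4 Algorithm

Gradient descent iterates $\theta\leftarrow\theta-\eta\nabla L(\theta)$. A linearly stable minimum satisfies $\lambda_{\max}(\nabla^2L)\le2/\eta$ [8]. For single-sample stochastic gradient descent, a linearly stable interpolating minimum satisfies $\mathrm{tr}\,\nabla^2L\le2/\eta$ [9].

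As in [5, 6], we study all parameters that pass such a test. Let $\Theta$ contain every $\theta$, of any finite width, such that $\langle w_k,x_i\rangle\ne b_k$ for all $k,i$ (so the Hessian exists), and

$$L(\theta)\le2,\qquad \lambda_{\max}(\nabla^2L(\theta))\le\Lambda,\qquad \mathrm{tr}\,\nabla^2L(\theta)\le\Gamma .$$

Taking $\Gamma=\infty$ leaves only the eigenvalue constraint.

Let $R(\theta)$ and $R_n(\theta)$ be the population and training means of $(\mathrm{clip}(f_\theta(x))-y)^2$. Define

$$\mathrm{Gap}_n(P)=\sup_{\text{laws of }y\text{ given }x}\ \mathbb E\sup_{\theta\in\Theta}|R(\theta)-R_n(\theta)| .$$

Clipping replaces the dependence on $\|f_\theta\|_\infty$ in [5, 6]. For networks bounded by 1, clipping has no effect and $L\le2$ is automatic.

## 5 Theoretical results

We state the lower bounds first, and then the upper bound that meets them.

### 5.1 General lower bound

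The first bound is a distribution-free form of the hull obstruction found in [5, 6, 10].

**Theorem 1.** For every $P$ and $n$, $\mathrm{Gap}_n(P)\ge\mu(n)$.

The second bound shows that flat networks can fail long after the hull has captured the distribution.

**Theorem 2.** Suppose $\min(m,d)\ge C\log^2(2n)$. There is a law $P$ on the unit ball of $\mathbb R^d$ with $\tau(m)=0$ and

$$\mathrm{Gap}_n(P)\gtrsim\min\left\{1,\ \frac{\min(\Lambda m,\Gamma)}{\log^3(2n)}\sqrt{\frac{m\min(m,d)}{n}}\right\}.$$

Suppose the outer minimum equals 1 and all labels are zero. Then $\Theta$ contains a global minimizer with zero training loss and expected risk at least $c$.

- **Insight.** Since $\tau(m)=0$, we have $\mu(jm)\le2^{-j}$. Yet for $d\ge m$ and $\Gamma=\infty$, flat global minima can have constant risk until $n$ is about $\Lambda^2m^4$.
- **Novelty.** The lower bounds of [5, 6] use boundary caps that contain about one sample or none. Here the errors occur inside the convex hull of the training set.

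### 5.2 Upper bound for a general distribution

**Theorem 3.** For every $P$ and all integers $m,n\ge1$,

$$\mathrm{Gap}_n(P)\lesssim\tau(m)+\min\big(\Lambda V(m),\Gamma\big)\sqrt{\frac{m\,\min(V(m),d)\,\log(em)}{n}} .$$

Since $\tau\le2\mu$ and $V(m)\le m$, this gives the upper bound in (1). It also matches Theorem 2, up to logarithms, simultaneously in $m,n,d,\Lambda$ and $\Gamma$.

**Corollary 1.** Let $0<\epsilon<1$, and let $m$ be the least integer with $\mu(m)\le\epsilon$. Then $\mathrm{Gap}_n(P)>\epsilon$ for $n<m$. Moreover, $\mathrm{Gap}_n(P)\lesssim\epsilon$ for

$$n\ge\epsilon^{-2}\min(\Lambda m,\Gamma)^2\,m\min(m,d)\log(em).$$

At fixed accuracy and flatness, the sample complexity therefore lies between $m$ and $\tilde O(m^4)$. Under a trace bound it lies between $m$ and $\tilde O(m^2)$. Theorem 2 shows that the upper exponents are attained.

The lower exponent is attained by the uniform law on $m$ affinely independent points. There $\mu(j)=(1-1/m)^j$, and even the class of all functions has gap $O(\sqrt{m/n})$.

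**Corollary 2.** Fix $0<\beta<1$ and the levels $\Lambda,\Gamma$. Let $\mathcal P_\beta$ contain all input laws, in all dimensions, with $\mu(j)\le j^{-\beta}$ for every $j\ge1$. Put

$$\kappa=\frac{\beta}{4-\beta}\ \text{ if }\Gamma=\infty,\qquad \kappa=\frac{\beta}{2+\beta}\ \text{ if }\Gamma<\infty .$$

For all large $n$, with constants depending only on $\beta,\Lambda,\Gamma$,

$$n^{-\kappa}\lesssim\sup_{P\in\mathcal P_\beta}\mathrm{Gap}_n(P)\lesssim(\log n/n)^{\kappa}.$$

The lower bound is witnessed by global minima with zero training loss. It also holds for the worst-case squared error of any learning algorithm, when the labels come from a network that is flat for its own population loss.

In fixed dimension, if $\mu(j)=O(j^{-\beta})$, Theorem 3 with $m\asymp(n/\log n)^{1/3}$ gives the rate $(\log n/n)^{\beta/3}$. The uniform law on the ball, with $d\ge2$, has $\beta=2/(d+1)$ [14]. So the general theorem already improves the exponent $1/(2d+4)$ of [5] to $2/(3d+3)$. We do not claim that this is sharp for that particular law.

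**Connections with halfspace depth.** Depth decides whether the gap tends to zero.

**Corollary 3.** $\mathrm{Gap}_n(P)\to0$ if and only if $P(\mathrm{depth}=0)=0$. Moreover, for every $0<p\le1$,

$$\mathrm{Gap}_n(P)\lesssim P(\mathrm{depth}<p)+\Lambda d^2\sqrt{\frac{\log(ed/p)}{np^3}} .$$

Depth cannot replace $\mu$ in a dimension-free bound. Let $X=e^{-\lambda S}W$, with $S$ uniform on $[0,1]$ and $W$ independent and uniform on the sphere. As $\lambda\to\infty$, the depth of a point with $S=s$ tends to $s/2$. This is the same depth distribution as that of a uniform law on an interval. But $X$ has a density, so $\mathrm{Gap}_n\ge\mu(n)=1$ for all $n\le d$.

## 6 Conclusion

The number of samples that flat two-layer ReLU networks need is polynomially equivalent to the number that the convex hull needs. This holds for every input distribution, independently of dimension and width. The optimal degree is four for the top eigenvalue and two for the trace. Logarithmic gaps remain. The results concern the worst flat network, and do not say which one a given initialization reaches.

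## Appendix: Proofs

Lemmas 1 and 2 contain the lower-bound construction. The auxiliary Lemmas 3–6 are proved at the end.

Lemma 1 resembles the block argument of [1] in dual form, and is a relative of Littlewood's mixed-norm inequality [15]. It uses the fourth-moment method [16], with signs produced as in tabulation hashing [17].

Let $\xi$ be a table of bits $\xi_{0,s}$ for $s\in[B]$ and $\xi_{j,s}$ for $j\in[t]$, $s\in[q]$. For a word $u=(u_0,\dots,u_t)\in[B]\times[q]^t$, put

$$h_\xi(u)=\sum_{j=0}^t\xi_{j,u_j}.$$

**Lemma 1.** Let $q\ge3$ and $1\le\Delta\le q^{t/4}$ be integers. There is a set $U\subset[q]^t$ of size $\Delta$ such that every $g:[B]\times U\to[-1,1]$ equals $\sqrt{3\Delta}$ times a convex combination of the functions $(-1)^{h_\xi}$.

*Proof.* Draw $\Delta$ independent uniform words from $[q]^t$. Two given words coincide with probability $q^{-t}$. Four given words split into two equal pairs in every coordinate with probability at most $(3/q^2)^t\le q^{-t}$. Since $\binom\Delta2+\binom\Delta4<q^t$, some outcome has no such pair or quadruple. Let $U$ be that outcome.

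Take the bits $\xi_{j,s}$, $j\ge1$, independent and uniform. For $u\in U$, put $\sigma_u=(-1)^{\sum_{j\ge1}\xi_{j,u_j}}$. The product of the signs of two or of four distinct words has mean zero. Hence $S=\sum_u\alpha_u\sigma_u$ satisfies $\mathbb ES^2=\|\alpha\|_2^2$ and $\mathbb ES^4\le3\|\alpha\|_2^4$. Hölder's inequality gives

$$\mathbb E|S|\ge\|\alpha\|_2/\sqrt3\ge\|\alpha\|_1/\sqrt{3\Delta}.$$

Now let $\alpha\in\mathbb R^{[B]\times U}$. The bit $\xi_{0,s}$ sets the sign of block $s$ freely, so

$$\max_\xi\langle\alpha,(-1)^{h_\xi}\rangle\ \ge\ \mathbb E\sum_{s=1}^B\Big|\sum_{u\in U}\alpha_{s,u}\sigma_u\Big|\ \ge\ \frac{\|\alpha\|_1}{\sqrt{3\Delta}}\ \ge\ \frac{\langle\alpha,g\rangle}{\sqrt{3\Delta}} .$$

Thus no hyperplane strictly separates $g/\sqrt{3\Delta}$ from the convex hull of the functions $(-1)^{h_\xi}$. ∎

**Lemma 2.** Let $0<\omega\le1$. Let $N,B,q,t,\Delta$ be positive integers with

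$$N\ge B\ge qt,\qquad q\ge3,\qquad \Delta\le q^{t/4},\qquad NB\Delta\ge2n\omega .$$

For a small absolute constant $c_0$, put

$$\gamma=\min\Big\{1,\ \frac{c_0\min(\Lambda N,\Gamma)}{t^2\,\omega\sqrt\Delta}\Big\}.$$

There is a finitely supported law $P$ on the unit ball of $\mathbb R^{3+B+qt}$, with mass $1-\omega$ at the origin, such that the following hold.

(a) Each nonzero support point lies outside $\mathrm{conv}(X_1,\dots,X_j)$ with probability at most $(t+2)e^{-j\omega/(6N)}$.

(b) $\mathrm{Gap}_n(P)\ge\gamma\omega/2$. With zero labels, $\Theta$ contains a network with $L=0$ and expected risk at least $\gamma^2\omega/4$.

(c) Every learner has expected squared error at least $\gamma^2\omega/4$ on the noiseless labels of some network. The population Hessian of that network obeys the bounds $\Lambda$ and $\Gamma$.

*Proof.*

**Step 1: the distribution.** The *vertices* are of two kinds:

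- $N$ distinct points $p_a=(1,\cos\psi_a,\sin\psi_a)/\sqrt2$ in the first three coordinates;
- the remaining $B+qt$ basis vectors $e_{j,s}$, indexed like the bits of $\xi$.

Put $r=t+1$. The *mixed points* are

$$x_{a,u}=\frac12p_a+\frac1{2r}\sum_{j=0}^te_{j,u_j},\qquad a\in[N],\ u\in[B]\times U .$$

Spread mass $\omega/2$ uniformly over the vertices, and mass $\omega/2$ uniformly over the mixed points. Each vertex has mass at least $\omega/(6N)$. Each nonzero support point lies in the hull of at most $t+2$ vertices. A union bound proves (a).

The *cell* $C_a$ consists of $p_a$ and all the points $x_{a,u}$. The cells are disjoint, and $P(C_a)\le\omega/N$.

**Step 2: neurons confined to one cell.** Fix $a$, $\xi$ and a non-integer $\vartheta>-1/2$. There is an affine function $\ell$ with

$$\ell(0)=-1,\quad \ell(e_{j,s})=-1-2r\xi_{j,s},\quad \ell(p_a)=2\vartheta+1,\quad \ell(p_{a'})\le-1\ \ (a'\ne a).$$

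Indeed, $\cos(\psi_{a'}-\psi_a)-\cos\delta$ is a linear function of $p_{a'}$. For small $\delta>0$ it is positive only when $a'=a$.

We have $\ell(x_{a,u})=\vartheta-h_\xi(u)$, and $\ell\le-1$ at all support points outside $C_a$. So $\ell$ vanishes at no support point. On the support, the normalized neuron $\varphi=\ell_+/(2\vartheta+1)$ takes values in $[0,1]$, vanishes outside $C_a$, and equals 1 at $p_a$. For $\vartheta=-1/4$ it is the indicator of $p_a$.

**Step 3: representing an arbitrary function.** For integers $h,s$,

$$\mathbf 1\{h\le s\}=3(s+\tfrac23-h)_+-3(s+\tfrac13-h)_+ .$$

On $\{0,\dots,r\}$, the function $(-1)^h$ is a combination of $r+1$ such indicators, with coefficients of absolute value at most 2. So on the mixed points of $C_a$, the function $(-1)^{h_\xi}$ is a combination of normalized neurons with total absolute coefficient $O(t^2)$. Cancelling its value at $p_a$ with the indicator of $p_a$ at most doubles this total.

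Let $g$ be bounded by $\gamma$ on the mixed points of $C_a$ and zero on the rest of the support. By Lemma 1, on the support,

$$g=\sum_k\zeta_k\varphi_k,\qquad \sum_k|\zeta_k|\le H:=C_1\gamma t^2\sqrt\Delta ,$$

where $C_1$ is absolute and all $\zeta_k\neq0$. Realize each term with $\phi_k=\sqrt{|\zeta_k|}\,\varphi_k$ and $v_k=\mathrm{sign}(\zeta_k)\sqrt{|\zeta_k|}$.

**Step 4: flatness.** Call $C_a$ *light* if $P_n(C_a)\le4\omega/N$. Add together one network from Step 3 for each light cell, and set $v_0=0$. Use the notation of Lemma 3. For $z\ge0$ with $P_nz^2\le1$, the Cauchy–Schwarz inequality gives

$$Q(z)\le2H\sum_{a\text{ light}}(P_n[z\mathbf 1_{C_a}])^2\le\frac{8H\omega}N .$$

Also $Q_0\le2H\sum_{a\text{ light}}P_n(C_a)\le8H\omega$.

Take $c_0=1/(64C_1)$. Lemma 3 then gives $\lambda_{\max}(M)\le1+\Lambda/4$ and $\mathrm{tr}\,M\le1+\Gamma/4$. If $L\le1/2$, it follows that $\lambda_{\max}(\nabla^2L)\le1+\Lambda/4+\sqrt2\le\Lambda$. So the network belongs to $\Theta$ whenever $L\le1/2$.

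**Step 5: the error.** Let $Z$ be the set of unsampled mixed points in light cells. A given mixed point is sampled with probability at most $n\omega/(2NB\Delta)\le1/4$. By Markov's inequality, its cell fails to be light with probability at most $1/4$. Hence $\mathbb EP(Z)\ge\omega/4$.

Take the network that equals $\gamma\mathbf 1_Z$ on the support.

- If all labels are $-1$, then $L=1/2$ and $R-R_n\ge2\gamma P(Z)$.
- If all labels are $0$, then $L=0$ and $R=\gamma^2P(Z)$.

This proves (b).

For (c), label the mixed points with independent uniform values $\pm\gamma$, and label the other points 0. Steps 3 and 4 apply with $P$ in place of $P_n$, and then every cell is light. So each such labelling is realized by a network that is flat for the population loss. Averaged over the labelling, any learner has squared error at least $\gamma^2$ at each unsampled mixed point. These points have expected mass at least $3\omega/8$. ∎

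**Proof of Theorem 1.** Let all labels be zero, and let $K$ be the convex hull of the training inputs. By strict separation, $K^c$ is a union of open halfspaces $\{\ell>1\}$, where $\ell$ is affine and negative on $K$. Countably many of them suffice, given by $\ell_1,\ell_2,\dots$.

The network $\sum_{k\le J}(\ell_k)_+$ has zero training loss. Its Hessian has one nonzero entry, equal to 1, which comes from $v_0$. So it belongs to $\Theta$. Its risk tends to $P(K^c)$ as $J\to\infty$, and $\mathbb EP(K^c)=\mu(n)$. ∎

**Proof of Theorem 2.** In Lemma 2, take $\omega=1$, $q=3$ and

$$t=\lceil4\log(2n)\rceil,\quad N=\Big\lfloor\frac m{6\log(2t+4)}\Big\rfloor,\quad B=\min(N,\lfloor d/3\rfloor),\quad\Delta=\Big\lceil\frac{2n}{NB}\Big\rceil .$$

The hypothesis on $\min(m,d)$ gives $B\ge3t$. Also $\Delta\le2n\le3^{t/4}$, and the dimension is $3+B+3t\le3B\le d$. By part (a), every support point has $\nu\le m$, so $\tau(m)=0$.

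If $\Delta=1$, apply Lemma 2 with the same $N,B$ but with $t=1$. We still have $\tau(m)=0$, and now $\gamma\gtrsim1$.

Otherwise $\Delta\le4n/(NB)$, so

$$\gamma\gtrsim\min\big\{1,\ t^{-2}\min(\Lambda N,\Gamma)\sqrt{NB/n}\big\}.$$

Replacing $N$ by $m$ and $B$ by $\min(m,d)$ costs a factor $O(\log^2(2t+4))=O(t)$. Part (b) now gives both claims. ∎

**Proof of Theorem 3.** Put

$$D=\min(V(m),d),\qquad A=\min(\Lambda V(m),\Gamma)\ge4,\qquad \rho=\sqrt{mD\log(em)/n}.$$

The gap is at most 4, so we may assume $\rho\le1/6$. Then $n\ge36\,m\log(em)$.

Draw an independent second sample $(x_i,y_i)_{n<i\le2n}$. Write $P_n'$ and $R_n'$ for its means, and put $P_{2n}=(P_n+P_n')/2$. The set $\Theta$ depends only on the first sample. By Jensen's inequality, it suffices to bound $\mathbb E\sup_{\Theta}|R_n'-R_n|$.

Let $G=\{x:\nu(x)\le m\}$. For a neuron $\phi=\ell_+$ with $\ell$ affine, define

$$\tilde\phi=\phi\mathbf 1_G,\qquad |\phi|_*=\max\Big\{P_{2n}\tilde\phi,\ \frac1m\max_{i\le2n}\tilde\phi(x_i)\Big\}.$$

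This quantity is unchanged when examples $i$ and $n+i$ are swapped.

**Step 1: three likely events.** Consider the following events.

- $E_1$ is the event in Lemma 4(c).
- $E_2$ is the event $P_n(G)\ge1/2$.
- $E_3$ is the event that $|P_n\tilde\phi-P_{2n}\tilde\phi|\le|\phi|_*/2$ for every neuron $\phi$.

With $s=n/m\ge36\log(em)$, Lemma 4 gives

$$\Pr(E_1^c)\le2ms\,e^{-s/16}\le2se^{-s/32}\lesssim s^{-1/2}\le\rho .$$

Markov's inequality gives $\Pr(E_2^c)\le2\tau(m)$.

Swapping each pair at random and applying Lemma 6 gives

$$\mathbb E\sup_{|\phi|_*\le1}|P_n\tilde\phi-P_{2n}\tilde\phi|\lesssim\rho .$$

By homogeneity and Markov's inequality, $\Pr(E_3^c)\lesssim\rho$.

So the complement of $E=E_1\cap E_2\cap E_3$ contributes $O(\tau(m)+\rho)$ to the expectation.

**Step 2: a symmetric class containing all flat networks.** On $E$, every neuron satisfies

$$|\phi|_*\le8P_n\phi .\tag{3}$$

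To see this, take $x_i\in G$ with $i\le2n$. The set $\{\ell\ge\ell(x_i)\}$ has $P_n$-mass at least $1/(8m)$, so $\phi(x_i)/m\le8P_n\phi$. This bounds the second term in $|\phi|_*$. If the first term is the larger one, then $E_3$ gives $|\phi|_*\le2P_n\tilde\phi$. This proves (3).

Let $\theta\in\Theta$, and let $\mathcal K$ be as in Lemma 5. At all $2n$ inputs,

$$f_\theta\mathbf 1_G=v_0\mathbf 1_G+\sum_{k\in\mathcal K}v_k\tilde\phi_k .$$

Since $P_n|f_\theta|\le1+\sqrt{2L}\le3$, the event $E_2$ gives

$$|v_0|\le6+2\sum_{k\in\mathcal K}|v_k|P_n\phi_k .$$

The constant function 1 is a neuron with $|1|_*\le1$. Now apply (3), Lemma 5 and $P_n\le2P_{2n}$. On $E$, the function $f_\theta\mathbf 1_G$ agrees at all $2n$ inputs with a member of

$$\mathcal H=\hat A\cdot\mathrm{conv}\{\pm\tilde\phi:|\phi|_*\le1\},\qquad \hat A=C\min\big(\Lambda P_{2n}\min(\nu,m),\,\Gamma\big).$$

The class $\mathcal H$ is unchanged by swaps. By Lemma 4(a), $\mathbb E\hat A\lesssim A$.

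**Step 3: symmetrization.** Let $\Psi_y(s)=(\mathrm{clip}(s)-y)^2-y^2$. This function is 4-Lipschitz and vanishes at 0. On $E$,

$$\sup_\Theta|R_n'-R_n|\le 8P_{2n}(G^c)+\big|(P_n'-P_n)[y^2\mathbf 1_G]\big|+\sup_{h\in\mathcal H}\big|(P_n'-P_n)\Psi_y(h(x))\big| .$$

The first term has mean $8\tau(m)$, and the second has mean $O(n^{-1/2})$.

For the third term, swap the pairs at random. This bounds its mean by two Rademacher averages, one for each sample. The contraction principle [19, Theorem 4.12] states that coordinatewise $K$-Lipschitz maps vanishing at 0 increase an absolute Rademacher average by a factor of at most $2K$. Passing to a symmetric convex hull does not change that average. By Lemma 6, the third term therefore has mean $O(\rho\,\mathbb E\hat A)=O(A\rho)$.

The total is $O(\tau(m)+A\rho)$. ∎

**Proof of Corollary 1.** Apply Theorems 1 and 3, with $\tau(m)\le2\epsilon$ and $V(m)\le m$. ∎

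**Proof of Corollary 2.** Constants in this proof may depend on $\beta,\Lambda,\Gamma$.

*Upper bound.* For $P\in\mathcal P_\beta$ we have $V(m)\lesssim m^{1-\beta}$. For $m\le n$, Theorem 3 bounds the gap by a constant times

$$m^{-\beta}+m^{(4-3\beta)/2}\sqrt{\frac{\log n}n}\quad(\Gamma=\infty),\qquad m^{-\beta}+m^{(2-\beta)/2}\sqrt{\frac{\log n}n}\quad(\Gamma<\infty).$$

In both cases, take $m=\lceil(n/\log n)^{\kappa/\beta}\rceil$.

*Lower bound.* Put $m=n^{\kappa/\beta}\ge n^{1/4}$. Apply Lemma 2 with

$$t=\Big\lceil\frac{17}{1-\beta}\Big\rceil,\quad\omega=\frac{m^{-\beta}}{6(t+2)},\quad N=B=\lfloor\omega m\rfloor,\quad q=\lfloor N/t\rfloor,\quad\Delta=\Big\lceil\frac{2n\omega}{N^2}\Big\rceil .$$

We have $q^{t/4}\gtrsim n^{17/16}$ and $\Delta\le2n$, so the hypotheses hold for large $n$.

Part (a) and the inequality $s^\beta e^{-s/6}\le3$ give, for $j\ge1$,

$$\mu(j)\le\omega^j+(t+2)\,\omega\, e^{-j/(6m)}\le\tfrac12j^{-\beta}+\tfrac12j^{-\beta}.$$

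So $P\in\mathcal P_\beta$.

Finally, $\Delta\asymp nm^{\beta-2}$. If $\Gamma=\infty$, then $\omega\sqrt\Delta\asymp m^{1-\beta}\asymp N$. If $\Gamma<\infty$, then $\omega\sqrt\Delta\asymp1$. In both cases $\gamma\gtrsim1$. Parts (b) and (c) give lower bounds of order $\omega\asymp n^{-\kappa}$. ∎

**Proof of Corollary 3.** Take $m=\lceil(3d+1)/p\rceil$. By (2), $\tau(m)\le P(\mathrm{depth}<p)$, and Theorem 3 gives the stated bound. Theorem 3 also gives $\limsup_n\mathrm{Gap}_n\lesssim P(\mathrm{depth}<p)$. Letting $p\to0$ proves sufficiency.

Conversely, any fixed $x$ lies in the hull of $n$ samples with probability at most $n\cdot\mathrm{depth}(x)$. Hence $\mathrm{Gap}_n\ge\mu(n)\ge P(\mathrm{depth}=0)$. ∎

**Lemma 3.** Suppose no training input lies on a kink. Let $M=P_n[\nabla_\theta f\,\nabla_\theta f^\top]$, and put

$$Q(z)=\sum_k\big((P_n[z\phi_k])^2+v_k^2(P_n[z\chi_k])^2\big),\qquad Q_0=\sum_kP_n[\phi_k^2+v_k^2\chi_k].$$

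Let $Q^*$ be the supremum of $Q(z)$ over $z\ge0$ with $P_nz^2\le1$. Then

$$\|\nabla^2L-M\|\le2\sqrt L,\qquad Q^*\le\lambda_{\max}(M)\le1+2Q^*,\qquad Q_0\le\mathrm{tr}\,M=\mathrm{tr}\,\nabla^2L\le1+2Q_0 .$$

*Proof.* The derivatives of $f$ with respect to $v_0,v_k,w_k,b_k$ are $1$, $\phi_k$, $v_k\chi_kx$ and $-v_k\chi_k$. Since $\|x\|\le1$, the bounds on $\mathrm{tr}\,M$ follow.

The bounds on $\lambda_{\max}(M)$ follow from

$$\lambda_{\max}(M)=\sup_{P_nz^2\le1}\|P_n[z\nabla_\theta f]\|^2\quad\text{and}\quad\|P_n[z\chi_kx]\|\le P_n[|z|\chi_k].$$

Finally, $\nabla^2L-M=P_n[(f-y)\nabla_\theta^2f]$. The matrix $\nabla^2_\theta f$ is block diagonal, with one block per neuron. The only nonzero entries of block $k$ are the mixed derivatives $\chi_k\cdot(x,-1)$ between $v_k$ and $(w_k,b_k)$. So this matrix has trace zero and norm at most $\sqrt2$. Now use $P_n|f-y|\le\sqrt{2L}$. ∎

**Lemma 4.** Let $G=\{\nu\le m\}$ and $D=\min(V(m),d)$.

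(a) $P\min(\nu,m)\le2V(m)$.

(b) The restrictions of affine functions to $G$ form a vector space of dimension at most $2D$.

(c) Let $n\ge2m$. With probability at least $1-2ne^{-n/(16m)}$, the following holds for every $i\le2n$ with $x_i\in G$: every open or closed halfspace containing $x_i$ has $P_n$-mass at least $1/(8\nu(x_i))$.

*Proof.* (a) We have $P\min(\nu,m)=\sum_{j<m}\tau(j)\le2V(m)$.

(b) Define the *rank* of a set as the largest size of an affinely independent subset. The dimension in question is the rank of $G$.

The rank of $\{X_1,\dots,X_j\}$ increases with $j$ only when the new point lies outside the previous hull, and then by at most one. So $\mathrm{conv}(X_1,\dots,X_m)$ has expected rank at most $V(m)$.

Now fix $J$ affinely independent points of $G$. In expectation, at least $J/2$ of them lie in that hull. Hence $J\le2V(m)$. Also $J\le d+1\le2d$.

(c) Condition on $x_i\in G$, and write $\nu=\nu(x_i)$. From the training inputs with index other than $i$, form $J=\lfloor(n-1)/\nu\rfloor\ge n/(2\nu)$ disjoint groups of size $\nu$. Independently, the hull of each group contains $x_i$ with probability at least $1/2$.

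By Hoeffding's inequality, at least $J/4$ of these hulls contain $x_i$, except with probability $e^{-J/8}\le e^{-n/(16m)}$. A halfspace containing $x_i$ contains a point of each such group. Its mass is therefore at least $J/(4n)\ge1/(8\nu)$. A union bound over $i$ finishes the proof. ∎

**Lemma 5.** Suppose the event in Lemma 4(c) holds, and let $\theta\in\Theta$. Let $\mathcal K$ be the set of neurons that are positive at some $x_i\in G$ with $i\le2n$. Then

$$\sum_{k\in\mathcal K}|v_k|P_n\phi_k\le\min\big\{4(\Lambda+3)P_n\min(\nu,m),\ \Gamma/2\big\}.$$

*Proof.* Use the test vector $z=\sqrt{\min(\nu,m)}$. For $k\in\mathcal K$, put $\pi_k=P_n\chi_k$. Lemma 4(c) gives $\pi_k\ge1/(8m)$.

Consider a training input at which neuron $k$ is positive. If it lies in $G$, then $\pi_k\ge1/(8\nu)$ at that input. Otherwise $z^2=m$ there. In both cases $z^2\ge1/(8\pi_k)$. Therefore

$$Q(z)\ge2\sum_{k\in\mathcal K}|v_k|\,P_n[z\phi_k]\,P_n[z\chi_k]\ge\frac14\sum_{k\in\mathcal K}|v_k|P_n\phi_k .$$

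By Lemma 3 and $L\le2$, we have $Q(z)\le(\Lambda+3)P_nz^2$. This gives the first bound.

The second bound follows from $2|v_k|\phi_k\le\phi_k^2+v_k^2\chi_k$ and $Q_0\le\Gamma$. ∎

**Lemma 6.** Fix $x_1,\dots,x_{2n}$, and let $I$ be the index set of either sample. Let $\varepsilon_i$ be independent uniform signs. In the notation of the proof of Theorem 3,

$$\mathbb E_\varepsilon\sup_{|\phi|_*\le1}\Big|\frac1n\sum_{i\in I}\varepsilon_i\tilde\phi(x_i)\Big|\lesssim\rho .$$

*Proof.* On these inputs, the functions $\tilde\phi/m$ take values in $[0,1]$ and have mean at most $2/m$. So their empirical $L_2$ norm is at most $\sqrt{2/m}$.

By Lemma 4(b), they are positive parts of functions in a vector space of dimension at most $2D$. Their pseudo-dimension is therefore $O(D)$. A $[0,1]$-valued class of pseudo-dimension $O(D)$ has $L_2$ covering numbers at most $(C/\delta)^{CD}$, under every probability measure [18, Theorem 2.6.7].

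The class contains 0. Dudley's entropy integral [18, Corollary 2.2.8] then bounds the left side by

$$\frac{Cm}{\sqrt n}\int_0^{\sqrt{2/m}}\sqrt{D\log(C/\delta)}\,d\delta\ \lesssim\ \sqrt{\frac{mD\log(em)}n}.\qquad∎$$
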